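# A short proof that causal explanations of Bell-inequality violations require fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood and Spekkens showed that a classical causal model can reproduce nonsignalling correlations that violate a Bell inequality only if its parameters are fine-tuned. Their proof and its later generalizations proceed by eliminating candidate causal structures. We give a proof that treats every causal structure at once. One coin toss, copied down the graph, shows that without fine-tuning a setting shares no ancestor with either variable on the opposite wing. The noise that feeds into neither setting is then a local hidden variable. The proof needs no case analysis, no d-separation and no preliminary reduction of the latent variables. An appendix treats correlated settings and any number of parties.

## I. Introduction

Two quantities may be statistically independent because nothing connects them, or because their connections are so balanced as to leave no trace. A message and its one-time-pad encryption are independent for the second reason: bias the key, and the message shows through. An independence of this kind is called *fine-tuned*, and a basic principle of causal inference is to prefer explanations that avoid it [1, 2].

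In a Bell experiment [3], the two settings are independent, and neither can be used to signal to the other wing. Wood and Spekkens [4] proved that if a Bell inequality is violated, then every classical causal model of the experiment obtains some of these independences by fine-tuning. Superluminal, superdeterministic and acyclic retrocausal explanations are therefore all open to the same objection.

Their proof is a search through causal structures. It first reduces the latent variables to common causes of observed variables. It then finds that three pairs of observed variables must be linked, each in one of five ways. Arguments from d-separation cut these possibilities down to nine graphs, which are shown to obey the Bell inequalities. Along the way, each outcome is taken to be correlated with its own setting.

Cavalcanti [5] removed this last assumption, as well as the independence of the settings, and extended the result to contextuality. Pearl and Cavalcanti [6] allowed any number of parties. Both proofs begin with the same reduction of the latent variables and eliminate classes of graphs in stages by d-separation. Related graphical work concerns Wigner's-friend experiments [7] and the question of which causal structures impose inequalities at all [8].

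In this article we show that the search can be omitted. One need not know which arrows are present, because the local hidden variable can be named in advance: *it is the noise at all the variables that are not ancestors of a setting.*

The ingredients have precedents. Writing a causal model in terms of independent noise is standard [1], and the passage from no-signalling to marginal independence is also in Ref. [4]. Our coin is the simplest instance of the constructions used to prove d-separation complete [9]. The closing calculation, which turns three independent sources into a local model, is due to Branciard, Rosset, Gisin and Pironio [10] and Fritz [11, Theorem 2.4]. What we add is the observation that sorting the noise by ancestry brings an arbitrary model without fine-tuning directly into that three-source form. To our knowledge the theorem has not been proved in this way before. Every ingredient is proved below.

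## II. Causal models and fine-tuning

A **causal structure** is a finite directed acyclic graph whose vertices are variables, some observed and the rest latent. We write $\mathrm{Pa}(X)$ for the parents of $X$. The set $\mathrm{An}(X)$ of **ancestors** of $X$ consists of $X$ itself and all variables with a directed path to $X$. Latent variables may lie anywhere in the graph.

A **causal model** supplements the graph with **parameters**, namely one conditional distribution $P(X|\mathrm{Pa}(X))$ for each variable. Its joint distribution is obtained by drawing each variable from this conditional distribution, parents before children.

Variables may be discrete or continuous. A latent variable with only one possible value can be deleted without changing the observed distributions that the structure supports. We therefore let each variable range over $\{0,\dots,m\}$ with $m\ge1$, over $\{0,1,2,\dots\}$, or over $\mathbb R$. Up to relabelling, this covers all standard Borel spaces.

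The randomness in a model can be made explicit. Give each variable $X$ its own **noise** $U_X$, uniform on $(0,1)$ and independent of all the other noise, and set

$$
X=\min\{x:\ P(X\le x\,|\,\mathrm{Pa}(X))\ge U_X\}. \tag{1}
$$

This draws $X$ from the prescribed conditional distribution. Substituting the same rule for the parents, then for their parents, and so on, we see that *each variable is a function of the noise at its ancestors*.

We write $(X\perp Y\,|\,Z)$ for conditional independence and $(X\perp Y)$ for marginal independence. As in Ref. [4], a model is **faithful**, or **not fine-tuned**, if each such relation among its observed variables remains true for every choice of parameters on the same graph.

## III. Some proposed causal explanations of Bell correlations

Let $S$ and $A$ be the setting and outcome on the left wing, and $T$ and $B$ those on the right. Every value of a setting is assumed to have positive probability. The correlations are **local** if

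$$
P(a,b|s,t)=\int dP(\lambda)\;p_A(a|s,\lambda)\,p_B(b|t,\lambda) \tag{2}
$$

for some distribution $P(\lambda)$ and conditional distributions $p_A,p_B$. A **Bell inequality** is an inequality obeyed by all local correlations. For example, relabel the outcomes as $\pm1$ and let $\alpha_s,\beta_t\in[-1,1]$ be their means at fixed $\lambda$. Then

$$
|\alpha_0(\beta_0+\beta_1)+\alpha_1(\beta_0-\beta_1)|\le|\beta_0+\beta_1|+|\beta_0-\beta_1|\le2,
$$

and averaging over $\lambda$ gives the CHSH inequality [12].

Three familiar ways of escaping Eq. (2) suggest how to argue in general. Superluminal causation posits an arrow $S\to B$. Superdeterminism posits a latent variable $L$ with $S\leftarrow L\to B$. Retrocausation posits $S\to L\to B$. In each case $S$ and $B$ have a common ancestor. If that ancestor tosses a coin and its descendants copy the result, then $B$ equals $S$, and no-signalling is lost.

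## IV. Proof of the necessity of fine-tuning

We keep the names that Wood and Spekkens gave to the assumptions.

> **QCORR:** The binary variables $A,B,S,T$ have a distribution $P$ that satisfies $(S\perp T)$, $(A\perp T\,|\,S)$ and $(B\perp S\,|\,T)$ and violates a Bell inequality, as quantum theory predicts for suitable experiments.

> **CAUSAL:** $P$ is the distribution of the observed variables in some causal model.

> **NOFINE:** That model is not fine-tuned.

**Theorem 1 (Wood and Spekkens).** *QCORR, CAUSAL and NOFINE cannot all hold.*

**Proof.** Suppose they do. By QCORR,

$$
P(s,b)=\sum_tP(s)P(t)P(b|t)=P(s)P(b),
$$

and likewise $P(t,a)=P(t)P(a)$. By NOFINE, the relations $(S\perp T)$, $(S\perp B)$ and $(T\perp A)$ therefore hold for every choice of parameters.

*None of these three pairs has a common ancestor.* Given any variable $W$, choose parameters as follows. Let $W$ be a fair coin with values $0$ and $1$, whatever its parents are. Let every other variable be $1$ if one of its parents is $1$, and $0$ otherwise. By induction from parents to children, each variable with $W$ as an ancestor equals $W$, and all the others equal $0$. Two variables with the common ancestor $W$ are then the same fair coin, so they are not independent.

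Return to the original parameters, written as in Eq. (1). Let $\mu$ be the noise at the ancestors of $S$, let $\nu$ be the noise at the ancestors of $T$, and let $\lambda$ be all the remaining noise. These lists are disjoint, and hence mutually independent. No ancestor of $A$ is an ancestor of $T$, and no ancestor of $B$ is an ancestor of $S$, so

$$
S=S(\mu),\qquad A=A(\mu,\lambda),\qquad B=B(\nu,\lambda),\qquad T=T(\nu).
$$

Fixing $\lambda$ and using the independence of $\mu$ and $\nu$, we obtain

$$
P(a,b|s,t)=\int dP(\lambda)\;
\frac{\Pr_\mu[A(\mu,\lambda)=a,\ S(\mu)=s]}{P(s)}\;
\frac{\Pr_\nu[B(\nu,\lambda)=b,\ T(\nu)=t]}{P(t)} .
$$

For every $\lambda$, the first fraction sums to $1$ over $a$ and the second sums to $1$ over $b$. This is Eq. (2). Every Bell inequality is thus satisfied, contrary to QCORR. ∎

The proof nowhere assumes that an outcome is correlated with its setting, so it includes experiments with maximally entangled states. It applies unchanged to any finite numbers of settings and outcomes.

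It also applies to $N$ parties for which $(S_i\perp S_j)$ and $(S_i\perp A_j)$ hold whenever $i\ne j$. Let $\mu_i$ be the noise at the ancestors of $S_i$, and let $\lambda$ be the rest. Then $S_i=S_i(\mu_i)$ and $A_i=A_i(\mu_i,\lambda)$, and the last formula holds with $N$ factors.

## V. Conclusions

The absence of fine-tuning supplies one fact: a setting shares no ancestor with the setting or outcome on the other wing. Whatever the graph, the noise then falls into a part private to the left wing, a part private to the right wing, and a part that affects neither setting. The third part is Bell's hidden variable. Arrows between outcomes, arrows from outcomes to settings and chains of latent variables need no separate treatment.

The theorems of Refs. [5, 6] go beyond Theorem 1 by allowing correlated settings. The appendix recovers their conclusion about Bell inequalities for finite-valued models, again without searching through graphs. We have not considered their results on contextuality.

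## Appendix: Correlated settings

Nothing in this appendix is needed for Theorem 1.

If all the variables of a causal model are finite-valued, then Eq. (1) depends only on which of finitely many intervals contains $U_X$. The noise can thus be taken to be finite-valued. Changing the distribution of each noise variable, with the functions held fixed, gives another choice of parameters on the same graph. A faithful finite-valued model of nonsignalling correlations therefore satisfies the hypothesis of the next theorem.

Varying distributions while fixing mechanisms follows Valentini [13]. The product decompositions and the polynomial argument below come from the theory of factored sets and spaces of Garrabrant and collaborators [14, 15]. We prove what we need of that theory and then use it to build a local model.

**Theorem 2.** *Let $U=(U_1,\dots,U_n)$ be independent finite-valued variables, and let the settings $S_1,\dots,S_N$ and outcomes $A_1,\dots,A_N$ be functions of $U$. Suppose that, for each $i$, the relation $(A_i\perp (S_j)_{j\ne i}\,|\,S_i)$ holds under every product distribution of $U$. Then there are a distribution $P(\lambda)$ and conditional distributions $p_i$ such that*

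$$
P(\mathbf a|\mathbf s)=\sum_\lambda P(\lambda)\prod_{i}p_i(a_i|s_i,\lambda)\qquad\text{whenever }P(\mathbf s)>0 .
$$

**Proof.** Discard the values of each $U_k$ that have probability zero.

*Factors of an event.* Let $E$ be a nonempty set of values of $U$, and let $E_I$ be its projection onto a set $I$ of coordinates. Say that $I$ *splits* $E$ if $E=E_I\times E_{I^c}$. Equivalently, for all $u,v\in E$, the point that agrees with $u$ on $I$ and with $v$ elsewhere lies in $E$.

Splitting sets are closed under complement. Applying the exchange twice shows that they are closed under intersection. The minimal nonempty splitting sets $K$ therefore partition the coordinates, and $E=\prod_K E_K$. Call the pairs $(K,E_K)$ the *factors* of $E$. If $E=F\times G$, then a set of coordinates of $F$ splits $E$ exactly when it splits $F$. Hence the factors of $F$ are among those of $E$.

*What one party needs.* Fix $i$ and an attained value $s$ of $S_i$, and let $R$ be the list of the other settings. Parametrize the distribution of $U_k$ by the list $\theta_k$ of the probabilities of all but one of its values. Then

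$$
p_{ar}=\Pr(A_i=a,\ S_i=s,\ R=r)
$$

is a polynomial of degree at most one in each list $\theta_k$. By hypothesis, the $2\times2$ minors of the matrix $(p_{ar})$ vanish on a set with nonempty interior, and so they vanish identically.

Delete the zero rows and columns. Let $(\alpha_a)$ be one column divided by the greatest common divisor of its entries. Column $r$ is $(\alpha_a)$ multiplied by a rational function $\beta_r$. In lowest terms, the denominator of $\beta_r$ divides every $\alpha_a$, so it is constant. Thus $p_{ar}=\alpha_a\beta_r$, with nonzero polynomials $\alpha_a$ and $\beta_r$.

Degrees add under multiplication, so no $\theta_k$ occurs both in some $\alpha_a$ and in some $\beta_r$. Let $I$ be the set of those $k$ for which $\theta_k$ occurs in some $\alpha_a$. Evaluating $p_{ar}=\alpha_a\beta_r$ at the distributions concentrated on single points gives

$$
\{A_i=a,\ S_i=s,\ R=r\}=F_a\times G_r ,
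$$

where $F_a=\{u_I:\alpha_a\ne0\}$ and $G_r=\{u_{I^c}:\beta_r\ne0\}$. These events are nonempty and disjoint, so the sets $F_a$ are disjoint. Put $F=\bigcup_aF_a$. The sets $I$, $F_a$ and $F$ depend only on $i$ and $s$.

*The local model.* Consider every pair $(K,Z)$, where $K$ is a nonempty set of coordinates and $Z$ is a nonempty set of values of $U_K$. For each pair, independently draw a sample from the original distribution of $U_K$ conditioned on $Z$. Let $\lambda$ be the list of all these samples. Given the setting $s$, party $i$ joins the samples labelled by the factors of $F$ into a point of $F$, and outputs the $a$ for which this point lies in $F_a$.

Now let $P(\mathbf s)>0$ and $E=\{\mathbf S=\mathbf s\}$. Join the samples labelled by the factors of $E$ into a point $u^*$. Since $E=\prod_KE_K$ and the $U_k$ are independent, $u^*$ is distributed as $U$ conditioned on $E$. For each party $i$ we have $E=F\times G_r$, with $s=s_i$ and $r=(s_j)_{j\ne i}$. The point assembled by that party is therefore $u^*_I$, and its output is $A_i(u^*)$. The outputs thus have the joint distribution $P(\mathbf a|\mathbf s)$. ∎
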